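\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\def\ot{\otimes}\def\eps{\varepsilon}\def\id{\mathrm{id}}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cI{\mathcal I}
\def\cK{\mathcal K}\def\cM{\mathcal M}\def\cN{\mathcal N}
\def\cP{\mathcal P}\def\cR{\mathcal R}\def\cS{\mathcal S}
\def\cT{\mathcal T}\def\fR{\mathfrak R}\def\half{\tfrac12}

\begin{document}
\title{The entanglement and randomness cost of efficient simulation
between non-resonant quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
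\maketitle

\begin{abstract}
Given enough entanglement, one quantum channel can simulate another at
a rate fixed by its entanglement-assisted capacity. The standard
protocol first corrects the noise of the available channel and then
manufactures the noise of the desired one, spending auxiliary resources
on both steps. We ask how much can be saved by letting one noise stand
in for the other. For finite-dimensional channels and tensor power
sources we prove that, at the optimal rate, nothing can be saved if the
channels are non-resonant. This condition holds, for instance, when one
of the two Choi states has full support and the multiplicative groups
generated by their eigenvalue ratios intersect trivially. For every
available channel and every source it holds for almost every desired
channel. Under this condition, every simulation at the optimal rate
must correct the available channel's errors in an entropic sense,
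whatever entangled state it uses, and the feasible combinations of
bits, qubits, shared randomness and ebits are given by three
single-letter inequalities. Any two distinct qubit depolarizing
channels with error probabilities in $(0,3/4)$ are non-resonant on the
maximally mixed source, so the full entanglement cost is due however
close they are. The proof continues a protocol analytically and
examines it at a time when the modular flow of one channel has recurred
and that of the other has not.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Shannon's coding theorem converts a noisy channel into a noiseless one,
and the reverse Shannon theorem \cite{BSST} converts it back at the
same rate. For a quantum channel $\cM$ from $X$ to $Y$, with
environment $E$, the common rate is the entanglement-assisted capacity
\begin{equation}
C_E(\cM)=\max_\xi\,\{H(Y)+H(Y|E)\},\label{eq:CE}
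\end{equation}
where $\xi$ is the input state. The reverse direction is due to
Bennett, Devetak, Harrow, Shor and Winter \cite{BDHSW} and to Berta,
Christandl and Renner \cite{BCR}. Composing the two directions lets any
channel of positive capacity simulate any other with no loss of
information rate, provided that entanglement is free.

The larger question raised in \cite{BDHSW} is which auxiliary
resources, in which amounts, make the simulation of one channel by
another efficient. That paper obtains tradeoffs when the simulating
channel is noiseless. When it is noisy, composition gives an upper
bound: Alice and Bob spend entanglement to remove the noise of $\cM$,
and then spend more to create the noise of the target $\cN$. We call
this strategy \emph{separation}.

Separation looks wasteful, and sometimes it is. A channel simulates
itself for free. Matched sources and channels need no coding
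\cite{GRV}. For Gaussian channels, hybrid digital-analog schemes let
channel noise pass into the output at no loss of rate, even when the
signal-to-noise ratios do not match \cite{MP}. One might therefore
expect that a channel can simulate a similar one cheaply, and that some
noise can be reused in general. We show that in finite dimensions the
generic situation is the opposite.

\subsection{Terminology}
All systems are finite-dimensional and $\log$ is to base 2. A system
written as a subscript indicates a marginal, and $\cB(F)$ is the
algebra of operators on $F$. The target is a channel $\cN:A\to B$ on a
source $\rho$ with purification $\Phi^{RA}$. It is described by
$\psi=(\id\ot\cN)(\Phi)$. Without loss of generality $\psi_R$ and
$\psi_B$ are invertible, and $Y$ is spanned by the outputs of $\cM$.

In a protocol of length $n$, Alice and Bob share a pure state on
$K_AK_B$. Alice maps $A^nK_A$ isometrically to $m$ channel inputs
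$X^m$, a quantum message $Q$, a classical message $C$, and a remainder
$E_A$ that includes a copy of $C$. After the channel has acted, Bob
holds
\[ G=Y^mQCK_B , \]
and applies an isometry $V:G\to B^nE_B$. The final pure state on
$R^nB^nE^mE_AE_B$ is called $\Psi$. A sequence of protocols is a
\emph{simulation} if $\|\Psi_{R^nB^n}-\psi^{\ot n}\|_1\to0$. It is a
\emph{letterwise simulation} if merely
$\frac1n\sum_i\Psi_{R_iB_i}\to\psi$. Its rates $\mu,q,c$ are the limits
of $m/n$, $\frac1n\log|Q|$ and $\frac1n\log|C|$.

In the notation of \cite{DHW}, the resource inequality
\begin{equation}
\mu\langle\cM\rangle+c[c\to c]+q[q\to q]+r[cc]+e[qq]
\ \ge\ \langle\cN:\rho\rangle\label{eq:RI}
\end{equation}
means that there is a simulation with these rates whose shared state
consists of $ne+o(n)$ ebits and a string $S$ of $nr+o(n)$ shared random
bits (rbits). We represent $S$ by ebits whose standard-basis value
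Alice copies into $E_A$. We may assume that Bob leaves copies of $S$
and $C$ in $E_B$.

Every letterwise simulation has $\mu C_E(\cM)+c+2q\ge I(R;B)_\psi$. We
call the rates, and the simulation, \emph{efficient} if
\begin{equation}
\mu C_E(\cM)+c+2q=I(R;B)_\psi.\label{eq:eff}
\end{equation}

\subsection{Overview of results}
Our results concern efficient simulations between channels that are
\emph{non-resonant} (Definition~\ref{def:res}).
\begin{itemize}
\item Whatever the shared state, Bob must end up purifying the
essential part of the environment of $\cM$, up to $o(n)$ in entropy.
That part has nothing further to tell him about the source
(Theorem~\ref{thm:sep}).
\item Consequently \eqref{eq:RI} holds exactly when it can be achieved
by separation, and this is decided by three single-letter inequalities
(Theorem~\ref{thm:region}).
\item For every $\cM$ and $\rho$, almost every $\cN$ is non-resonant
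(Proposition~\ref{prop:generic}).
\end{itemize}

A proof has to distinguish $\cN=\cM$ from arbitrarily close targets, so
it cannot rest only on continuous functions of the two channels. Ours
uses arithmetic. Classically, let $\imath_\cN$ and $\imath_\cM$ be the
total information densities of the simulated and the physical channel.
The function $\mathbb E\,e^{z(\imath_\cN-\imath_\cM)}$ is bounded by
one on a strip, and efficiency says that its derivative at zero is
$o(n)$. This constrains its values along the whole boundary of the
strip. We look at a boundary point where the phases due to one channel
factorize between sender and receiver. The phases due to the other must
then be removable locally too, and that is possible only if its noise
has been decoupled.

\section{Statement of results}
\subsection{Essential parts and resonance}
Let $\chi$ be a state on $FF'$, where $F$ and $F'$ are the supports of
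its marginals. We call $\chi$ \emph{full} if it is invertible on
$F\ot F'$. A \emph{block form} of $\chi$ on the side $F$ is a
decomposition
\begin{equation}
F=\bigoplus_a L_a\ot N_a,\qquad
\chi=\bigoplus_a p_a\,\chi_a\ot\nu_a,\label{eq:block}
\end{equation}
with $\chi_a$ a state on $F'L_a$ and $\nu_a$ a state on $N_a$. Its
algebra is $\bigoplus_a I_{L_a}\ot\cB(N_a)$. The Koashi--Imoto (KI)
theorem \cite{KI,HJPW} provides a block form whose algebra $\fR$
contains every Kraus operator of every channel on $F$ that preserves
$\chi$. In particular $\fR$ contains the algebra of any other block
form, as one sees from the channel that measures $a$ and resets $N_a$.
We call $\chi$ \emph{irreducible} if $\fR$ consists of scalars.

The KI form defines an isometry $F\to\hat F\check F$. The
\emph{essential part} $\hat F=JL$ holds the label $a$, in a register
$J$, and the factor $L_a$. The \emph{redundant part} $\check F$ holds a
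second copy of $a$ and the factor $N_a$. If the physical system is
larger than $F$, we treat the complement as one more block. Define
\begin{gather*}
c_\chi=I(F';J),\qquad r_\chi=H(J|F'),\qquad h_\chi=H(F'L|J),\\
q_\chi=\half I(F';L|J),\qquad e_\chi=H(L|J)-q_\chi .
\end{gather*}
These numbers are nonnegative, and
\begin{equation}
c_\chi+2q_\chi=I(F;F'),\qquad q_\chi-e_\chi=H(F'|J)-h_\chi.
\label{eq:ident}
\end{equation}

We apply these notions to two states. The first is $\psi$, with $F=B$
and $F'=R$. For the second, let $\xi$ achieve the maximum in
\eqref{eq:CE}, let $\bar X,\bar Y$ be copies of $X,Y$, and put
\[
\varphi=\sum_{k,l}\sqrt\xi\,\cM^\dagger(\ket k\bra l)\sqrt\xi
\ot\ket k\bra l\qquad\text{on }\bar X\bar Y.
\]
This is the transpose of the Choi state of $\cM$ on the input $\xi$.
Here $F$ is $\bar X_0=\supp\xi$ and $F'=\bar Y$.\footnote{The output
$\sigma=\cM(\xi)$ is invertible. Otherwise, mixing weight $\delta$ of
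the maximally mixed state into $\xi$ would raise $H(Y)$ by order
$\delta\log(1/\delta)$, and lower the concave function $H(Y|E)$ by only
$O(\delta)$.} By uniqueness of dilations we can take $E=\bar X\bar Y$
and choose the isometry $U:X\to YE$ of $\cM$ so that
\begin{equation}
U\ket x=\sqrt\varphi\ \bigl(\xi^{-1/2}\ket x\bigr)^{\bar X}
\ket\Omega^{\bar YY}\quad(x\in\supp\xi),\qquad
\ket\Omega=\sum_k\ket{kk}.\label{eq:U}
\end{equation}
Splitting $\bar X$ into $\hat X\check X$ splits the environment into
$\hat E=\hat X\bar Y$ and $\check E=\check X$.

For real $t$, define
\[
\eps_\chi(t)=\min\bigl\|(\chi^{it}\oplus\Upsilon)-u\ot v\bigr\|,
\]
where $\chi^{it}$ acts on $\supp\chi$, and the minimum is over
unitaries $\Upsilon$ on $\ker\chi\subset F\ot F'$, $u$ on $F$, and $v$
on $F'$. This function is even and continuous and vanishes at zero. It
is small when the modular flow $\chi^{it}$ has nearly returned to a
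local unitary.

\begin{definition}\label{def:res}
A state $\chi$ is \emph{detuned from} a state $\chi'$ if $\chi$ is full
and
\begin{equation}
\bigcap_\theta\ \theta\,(\cB(F)\ot I)\,\theta^\dagger=\fR\ot I,
\label{eq:detuned}
\end{equation}
where $\theta$ ranges over the limits of $\chi^{it_l}$ along real
sequences with $\eps_{\chi'}(t_l)\to0$. The pair $(\varphi,\psi)$ is
\emph{non-resonant} if one of the two is detuned from the other. We
call $\cM$ and $(\cN,\rho)$ non-resonant if this is so for every
capacity-achieving $\xi$.
\end{definition}

The left side of \eqref{eq:detuned} always contains the right side,
which is invariant under the flow. The following criterion is proved in
the appendix.

\begin{proposition}\label{prop:generic}\mbox{}
\begin{itemize}
\item[(a)] \emph{Spectral criterion:} Write $\varphi$ and $\psi$ in any
block forms, possibly the trivial ones. Let $\Lambda_\varphi$ and
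$\Lambda_\psi$ be the subgroups of $\mathbb R$ generated by the natural
logarithms of ratios of nonzero eigenvalues within each $\varphi_a$,
respectively each $\psi_a$. If at least one of the two states is full
and $\Lambda_\varphi\cap\Lambda_\psi=\{0\}$, the pair is non-resonant.
\item[(b)] \emph{Genericity:} Fix any $\cM$, any $\rho$, and
$|B|\ge2$. For Lebesgue-almost every $\cN$, the channel $\cM$ and
$(\cN,\rho)$ are non-resonant. If $\rho$ is mixed, $\psi$ is also
irreducible for almost every $\cN$.
\end{itemize}
\end{proposition}

\subsection{The separation theorem and the resource region}
When $\mu>0$, every limit point of the average channel input of an
efficient simulation achieves capacity (Sec.~\ref{sec:entropic}).

\begin{theorem}[Separation is necessary]\label{thm:sep}
Consider an efficient letterwise simulation with $\mu>0$ and arbitrary
shared states, whose average channel input converges to $\xi$. If
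$(\varphi,\psi)$ is non-resonant, then
\begin{align}
H(\hat E^m|G)&=-m\,h_\varphi+o(n),\label{eq:sepA}\\
I(R^n;\hat E^m|G)&=o(n).\label{eq:sepB}
\end{align}
\end{theorem}

For irreducible $\varphi$ we have $\hat E=E$, and \eqref{eq:sepA} gives
$I(E^m;R^nE_A)=o(n)$. This is the entropic condition for quantum error
correction. For a classical channel with distinct rows and a diagonal
$\xi$ of full rank, $\hat E$ contains the input letter. Then
\eqref{eq:sepB} says that Bob would learn essentially nothing more
about the source from a noiseless copy of the channel input.

\begin{theorem}[Resources for efficient simulation]\label{thm:region}
Let $\mu,c,q,r,e\ge0$ satisfy \eqref{eq:eff}. Suppose that $\cM$ and
$(\cN,\rho)$ are non-resonant, or that $\mu=0$. Then \eqref{eq:RI}
holds if and only if, for some capacity-achieving $\xi$, the numbers
\[
c'=c+\mu c_\varphi,\qquad q'=q+\mu q_\varphi,\qquad e'=e-\mu e_\varphi
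\]
satisfy
\begin{align}
q'+e'&\ge q_\psi+e_\psi,\label{eq:R1}\\
c'+q'+e'&\ge c_\psi+q_\psi+e_\psi,\label{eq:R2}\\
r+c'+q'+e'&\ge r_\psi+c_\psi+q_\psi+e_\psi.\label{eq:R3}
\end{align}
\end{theorem}

Thus $\cM$ is worth exactly the noiseless resources into which it can
be converted. The case $\mu=0$ needs no hypothesis on $\cN$. It answers
the four-resource question of \cite[Sec.~II-B]{BDHSW} on the face
$c+2q=I(R;B)$, for tensor power sources.

\begin{corollary}\label{cor}
Take $c=q=0$, and let $h_2$ be the binary entropy.
\begin{itemize}
\item[(a)] \emph{Generic targets:} Fix $\cM$ with $C_E(\cM)>0$, a mixed
$\rho$, and $|B|\ge2$. For almost every $\cN$, the least ebit rate of
an efficient simulation is, for every $r$,
\[
H(B)-\half I(R;B)+\frac{I(R;B)}{C_E(\cM)}\,
\min_\xi\bigl(e_\varphi+\half c_\varphi\bigr),
\]
where $\xi$ ranges over the capacity-achieving inputs.
\item[(b)] \emph{Depolarizing channels:} Let $\cM,\cN$ be qubit
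depolarizing channels with distinct Pauli error probabilities
$p,p'\in(0,\frac34)$, and let $\rho=I/2$. With $s(p)=h_2(p)+p\log3$,
the least ebit rate of an efficient simulation is, for every $r$,
\[
\frac{s(p')}2+\frac{2-s(p')}{2-s(p)}\cdot\frac{s(p)}2 .
\]
\item[(c)] \emph{Binary symmetric channels:} If the crossover
probabilities $p,p'\in(0,\half)$ of $\cM,\cN$ are distinct and the
source is uniform, efficient simulation is possible if and only if
$r+e\ge h_2(p')$.
\item[(d)] \emph{Source-channel codes:} Let $n$ fair bits be sent over
$\mu n+o(n)$ uses of a binary symmetric channel with crossover
probability $p\in(0,\half)$, where $\mu\ne1$. Suppose the bit error
rate tends to the optimum $D\in(0,\half)$, given by
$1-h_2(D)=\mu(1-h_2(p))$. Then the mutual information between the
source and the channel \emph{input} is at most $n(1-h_2(D))+o(n)$.
Hence even a receiver with a noiseless channel cannot asymptotically
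improve on $D$.
\end{itemize}
\end{corollary}

\emph{Remark:} Some hypothesis like non-resonance is needed. The cost
in (b) tends to $s(p)$ as $p'\to p$, but it is zero at $p'=p$. In (d),
uncoded transmission is a counterexample when $\mu=1$.

\emph{Remark:} The set of feasible rates is closed. So when the
auxiliary resources fall short of Theorem~\ref{thm:region}, a strictly
positive amount of communication rate is lost.

\subsection{Relation to other work}
For a noiseless simulating channel, the qubit-ebit tradeoff of
\cite{BDHSW} is a regularized formula that interpolates between the
mutual information and the entanglement of purification; see
\cite{KL,KN} for recent developments. For a classical target, $r_\psi$
is the necessary conditional entropy of Cuff, Permuter and Cover
\cite{CPC,Cuff}. Our Lemma~\ref{lem:rigid}, which suffices for the case
$\mu=0$, adapts the converse for mixed-state compression of Koashi and
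Imoto \cite{KI01} and of Khanian and Winter \cite{KW}. The main new
content of this paper is the case $\mu>0$.

The closest work on that case is by Haddadpour, Yassaee, Beigi, Gohari
and Aref \cite{HYBGA}. They give inner and outer bounds for classical
channels with limited shared randomness, which are tight in special
cases. Quantum results cover idempotent channels \cite{DFGR} and
impossibility statements for erasure channels \cite{AS}. Corrections to
the first-order rate, with free correlations, are studied in \cite{OB}.
In the setting of Corollary~\ref{cor}(d), Kochman, Ordentlich and
Polyanskiy \cite{KOP} show for $\mu>1$ that a code cannot be optimal at
two nearby noise levels. Part (d) covers $\mu<1$ as well, and shows
that an optimal code gives a better receiver no first-order gain.

Complex interpolation and rotated Petz maps are familiar from
recoverability inequalities \cite{Wilde,JRSWW,SBT}, and we borrow both.
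The new step is to concentrate the interpolation on a short boundary
segment selected by a recurrence. Arithmetic obstructions of a similar
flavor occur in the classification of factors \cite{Connes}, in
finitary coding \cite{Parry}, and in secure non-interactive reductions
\cite{SNIR}.

\section{Simulation by separation}
This section proves the ``if'' part of Theorem~\ref{thm:region}, which
holds for all channels and combines known protocols.

For any ensemble of inputs with label $J$ and purifying system $R'$,
Hsieh and Wilde \cite{HW} proved
\[
\langle\cM\rangle+\half I(R';E|J)[qq]\ \ge\
I(J;Y)[c\to c]+\half I(R';Y|J)[q\to q].
\]
Let $\varphi=\bigoplus_a p_a\varphi_a\ot\nu_a$ be the KI form, so that
$\xi=\bigoplus_ap_a\xi_a\ot\nu_a$. By \eqref{eq:U},
$U=\bigoplus_aU_a\ot I_{N_a}$ on $\supp\xi$, where $U_a$ dilates a
channel whose transposed Choi state on $\xi_a$ is $\varphi_a$. The
ensemble $\{p_a,\ \xi_a\ot\ket0\bra0\}$ therefore gives
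\[
\langle\cM\rangle+e_\varphi[qq]\ \ge\
c_\varphi[c\to c]+q_\varphi[q\to q].
\]

On the target side we claim that
\begin{equation}
c_\psi[c\to c]+r_\psi[cc]+q_\psi[q\to q]+e_\psi[qq]\ \ge\
\langle\cN:\rho\rangle.\label{eq:base}
\end{equation}
The state $\psi_{RJ}$ results from a measurement on $A$ with one Kraus
operator per outcome. Winter's compression theorem for instruments
\cite{Winter,WHBH} simulates this measurement with $I(R;J)$ cbits and
$H(J|R)$ rbits. Both parties learn the outcome, and Alice keeps the
post-measurement system. At the positions with outcome $a$ she can now
prepare a purification of $\psi_a$. She transfers $L$ by state
splitting \cite[Thm.~3(a)]{BDHSW}, using $\half I(R;L)$ qubits and
$H(L)-\half I(R;L)$ ebits per position, evaluated on $\psi_a$. Bob
appends the redundant state. This proves \eqref{eq:base}.

It remains to obtain these resources from $(c',q',r,e')$. By
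\eqref{eq:eff} and \eqref{eq:ident}, $c'+2q'=c_\psi+2q_\psi$. Put
$x=|q'-q_\psi|$.

If $q'\ge q_\psi$, then \eqref{eq:R2} reads $e'\ge e_\psi+x$.
Superdense coding supplies the $2x$ missing cbits at the cost of $x$
qubits and $x$ ebits. Measuring the spare ebits leaves
$r+e'-e_\psi-x$ rbits, which is at least $r_\psi$ by \eqref{eq:R3}.

If $q'<q_\psi$, then \eqref{eq:R1} reads $e'\ge e_\psi+x$.
Teleportation supplies the $x$ missing qubits. Its $2x$ message bits
are uniform and independent of everything else. Dividing the source
into many long blocks, we use the messages of each block as rbits for
the next, so only a vanishing rate is needed to start. This makes
$r+e'-e_\psi+x$ rbits available, which is at least $r_\psi$ by
\eqref{eq:R3}.

In both cases $e'\ge0$, so the conversion of $\cM$ can be paid for.

\section{Necessity of separation}
We first collect what efficiency implies through entropy inequalities
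alone. We then embed the protocol in an analytic family, use
non-resonance to decouple one of the two noises, and derive the
converses.

\subsection{Entropic consequences of efficiency}\label{sec:entropic}
By strong subadditivity and concavity, $H(F'^k|F^kZ)$ is at most $k$
times the value of $H(F'|F)$ on the average one-letter state. We call
this the \emph{one-letter bound}. Let $G_0=QCK_B$. Since $K_B$ is
independent of $R^n$, the message $C$ is classical, and
$R^nGE^mE_A$ is pure,
\begin{align*}
nI(R;B)_\psi-o(n)&\le I(R^n;G)\le I(R^n;G_0)+I(R^nG_0;Y^m)\\
&\le\log(|C||Q|^2)+H(Y^m)+H(Y^m|E^mE_A)\\
&\le\log(|C||Q|^2)+m\{H(Y)+H(Y|E)\},
\end{align*}
with the last line evaluated on the average input. Under \eqref{eq:eff}
every step is tight up to $o(n)$. So if $\mu>0$, any limit $\xi$ of the
average inputs achieves capacity. Passing to a subsequence and writing
$\zeta=U\xi U^\dagger$, we have
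\begin{equation}
I(R^n;G)=nI(R;B)_\psi+o(n),\qquad
H(Y^m|E^mE_A)=mH(Y|E)_\zeta+o(n).\label{eq:tight}
\end{equation}

The KI form of $\varphi$ gives
\begin{equation}
\zeta=\bigoplus_ap_a\,(U_a\xi_aU_a^\dagger)\ot\nu_a ,\label{eq:zeta}
\end{equation}
and this is the KI form of $\zeta_{YE}$ on the side $E$. Indeed, let
$R'$ purify $\zeta$, so that the state of $R'Y$ is $\varphi^T$.
Purifying block by block turns a block form of $\zeta_{YE}$ on $E$ into
one of $\varphi^T$ on $R'$ with the same dimensions $|N_a|$, and
conversely. In both cases the KI form is the one that maximizes
$\sum_a|N_a|^2$.

The next lemma uses two published results. Fawzi and Renner \cite{FR}
showed that for any state $\omega_{F'FZ}$ there is a channel
$\cR:F\to FZ$ such that $\cR(\omega_{F'F})$ has fidelity at least
$2^{-I(F';Z|F)/2}$ with $\omega$. Alicki and Fannes \cite{AF} showed
that $H(F|Z)$ is uniformly continuous in trace norm, with a modulus
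independent of $|Z|$.

\begin{lemma}\label{lem:rigid}
Consider states on $F'^kF^kZ$, with $Z$ arbitrary, whose average
one-letter marginal tends to $\chi$. If
$H(F'^k|F^kZ)\ge kH(F'|F)_\chi-o(k)$, then
\[ H(\hat F^k|\check F^kZ)\ge kH(L|J)_\chi-o(k). \]
Here $F$ and $F'$ may be larger than the supports of the marginals of
$\chi$, with any fixed isometric extension of $F\to\hat F\check F$.
\end{lemma}
\begin{proof}
Let $\omega_{F'FZ'}$ be the state of a uniformly random letter $i$,
where $Z'$ consists of $i$, $Z$ and the $F_j$ with $j\ne i$. By
subadditivity $H(F'|FZ')_\omega\ge\frac1kH(F'^k|F^kZ)$, so
$I(F';Z'|F)_\omega\to0$. Hence $\|\omega-\cR(\chi)\|_1\to0$ for some
channels $\cR:\supp\chi_F\to FZ'$.

Dilate $\Tr_{Z'}\circ\cR$ to an isometry $W$ into $FZ''$, with
$|Z''|=|F|^2$. Then $Z'$ is obtained from $Z''$ by a channel, and so
\[
H(\hat F|\check FZ')_\omega\ge
H(\hat F|\check FZ'')_{W\chi W^\dagger}-o(1).
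\]
The isometries $W$ lie in a compact set, and each limit point dilates a
channel that preserves $\chi$. By the KI theorem it has the form
$\bigoplus_aI_{L_a}\ot W_a$, for which the entropy on the right equals
$H(L|J)_\chi$. Finally,
$H(\hat F^k|\check F^kZ)\ge kH(\hat F|\check FZ')_\omega$ by the chain
rule and strong subadditivity.
\end{proof}

\subsection{Two estimates}
Let $\mathbb S$ be the strip $0\le\re z\le\half$.

\begin{lemma}\label{lem:strip}
Let $\Psi(z)$ be a vector-valued function, analytic near $\mathbb S$
and bounded on it, with $\|\Psi(z)\|\le1$ on $\partial\mathbb S$ and
$\|\Psi(0)\|=1$. Put $\Delta=-\re\langle\Psi(0)|\Psi'(0)\rangle$. Let
$\cI\not\ni0$ be a compact segment of $\partial\mathbb S$, let
$[\alpha_1,\alpha_2]$ be its image under $z\mapsto e^{2\pi iz}$, and
put
\[
\beta=\frac{2(\alpha_2-\alpha_1)}{(1-\alpha_1)(1-\alpha_2)}>0.
\]
Then every Hermitian $W$ satisfies
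\[
\bra{\Psi(0)}W\ket{\Psi(0)}\le
\max_{z\in\cI}\ln\|e^W\Psi(z)\|+\Delta/\beta .
\]
\end{lemma}
\begin{proof}
The map $z\mapsto e^{2\pi iz}$ sends $\mathbb S$ to the upper half
plane. Taking arguments in $[0,\pi]$, define
\[
g(z)=\frac1{\pi i}\left[
\ln\frac{e^{2\pi iz}-\alpha_2}{e^{2\pi iz}-\alpha_1}
-\ln\frac{1-\alpha_2}{1-\alpha_1}\right].
\]
Then $0\le\re g\le1$. On the boundary, $\re g=1$ inside $\cI$ and
$\re g=0$ outside it. Also $g(0)=0$ and $g'(0)=\beta$. Let $b$ be the
maximum in the statement. The function
$\bra{\Psi(0)}e^{g(z)(W-b)}\ket{\Psi(z)}$ is bounded and analytic in
the open strip. It has modulus at most one on the boundary, apart from
the two endpoints of $\cI$. By the Phragm\'en--Lindel\"of principle its
modulus is at most one throughout. It equals one at $z=0$, so the real
part of its derivative there is nonpositive. That real part is
$\beta(\bra{\Psi(0)}W\ket{\Psi(0)}-b)-\Delta$.
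\end{proof}

\begin{lemma}\label{lem:moment}
Let $\omega=(\bigotimes_j\cK_j\ot\id_Z)(\omega_0)$, where the $\cK_j$
are channels and $\omega_0\ge0$ has trace at most one. Let $O_j$ be a
Hermitian contraction on the output of $\cK_j$, with
$\|\cK_j^\dagger(O_j)\|\le\eta_j$. Let the $W_j$ be Hermitian
contractions on $Z$, not necessarily commuting. Then for
$0\le\lambda\le1$,
\[
\Tr\Bigl[\omega\,e^{\lambda\sum_jO_j\ot W_j}\Bigr]\le
e^{\sum_j(\lambda\eta_j+\lambda^2)}.
\]
\end{lemma}
\begin{proof}
Expand the exponential into words. A word in which $j$ occurs $k_j$
times is $\bigotimes_jO_j^{k_j}$ tensored with a contraction on $Z$.
Its expectation has modulus at most
$\prod_j\|\cK_j^\dagger(O_j^{k_j})\|\le\prod_{j:k_j=1}\eta_j$. The
words with given $(k_j)$ have total coefficient
$\prod_j\lambda^{k_j}/k_j!$. The sum is therefore at most
$\prod_j(1+\lambda\eta_j+\sum_{l\ge2}\lambda^l/l!)
\le\prod_j(1+\lambda\eta_j+\lambda^2)$.
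\end{proof}

\subsection{Deforming a protocol}\label{sec:deform}
Here and in Sec.~\ref{sec:decouple} we consider an efficient letterwise
simulation with $\mu>0$ whose average input tends to $\xi$. The
construction is simplest when $\xi$, $\varphi$ and $\psi$ are all
invertible. In that case the truncation and the terms $\tau_0$ and
$f(z)\Upsilon$ below are absent.

\emph{Truncation.} Let $\Theta$ be the global vector just after Alice's
encoding, and let $P$ project onto $\supp\xi$. For
$\cS\subset\{1,\dots,m\}$, let $\Theta_\cS$ result from applying $I-P$
to the inputs in $\cS$ and $P$ to the others. The expected number of
inputs outside $\supp\xi$ is $o(n)$. By Markov's inequality there is
$s_n=o(n)$ such that $\sum_{|\cS|\le s_n}\Theta_\cS$ is within $o(1)$
of $\Theta$. Let $\Theta'$ be this sum, normalized. It has $2^{o(n)}$
terms.

\emph{The family.} Fix $t_0\ne0$ and a small $\gamma>0$. Below,
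$\kappa$ denotes constants that may depend on $t_0$ but not on $n$ or
$\gamma$. Terms $o(n)$ are for fixed $\gamma$ and are uniform in $z$.

Extend $\psi$ to $\tau=\psi\oplus\tau_0>0$ on $RB$, where $\tau_0$ has
spectrum in $[\gamma e^{-2\pi/|t_0|},\gamma]$. As $\tau_0^{-it_0}$ can
be any unitary, we can arrange that $\tau^{-it_0}$ is within
$\eps_\psi(t_0)$ of a product unitary. On $\bar X_0\bar Y$ put
\[
D_z=\varphi^{1/2-z}\oplus f(z)\Upsilon,\qquad
f(z)=\gamma^{1/2-z}\frac{z^2}{(1-z)^2},
\]
with $\Upsilon$ unitary on the kernel of $\varphi$. We have
$|f(it)|\le\sqrt\gamma\,t^2$, and $|f|=1$ on the right edge of
$\mathbb S$, where $D_z$ is therefore unitary. Choose $\Upsilon$ so
that $D_{1/2+it_0}$ is within $\eps_\varphi(t_0)$ of a product unitary.

Let $\tilde\varphi$ and $\tilde\xi$ be $\varphi$ and $\xi$ extended by
the identity on their kernels in $E$ and $X$, and recall that
$\sigma=\cM(\xi)$. Define
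\begin{align*}
U_z\ket x&=\begin{cases}
(\sigma^z\ot D_z)\,\bigl(\xi^{z-1/2}\ket x\bigr)\ket\Omega,
&x\in\supp\xi,\\
(\sigma^z\ot\tilde\varphi^{-z})\,U\ket x,&x\perp\supp\xi,
\end{cases}\\
T_z&=\tau^z(\psi_R\ot\psi_B)^{-z},\qquad
\Xi(z)=T_z^{\ot n}\,V\,U_z^{\ot m}\,\Theta'.
\end{align*}
Apart from the term containing $f$, $U_z$ equals
$(\sigma^z\ot\tilde\varphi^{-z})U\tilde\xi^z$. The function $\Xi$ is
analytic near $\mathbb S$ and bounded on it, and $\Xi(0)$ is a unit
vector within $o(1)$ of $\Psi$.

\emph{Left edge.} The operator $T_{it}$ is unitary, and $U_{it}$ is an
isometry up to the term containing $f$. Hence
\begin{equation}
\|\Xi(it)\|\le(1+\kappa\sqrt\gamma\,t^2)^m.\label{eq:left}
\end{equation}

\emph{Right edge.} Let $z=\half+it$. On $\supp\xi$, the map $U_z$ moves
the input to $\bar X$ by the unitary $\xi^{it}$, prepares the unit
vector $\sigma^z\ket\Omega$ on $\bar YY$, and applies $D_z$. In
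particular it transmits nothing to Bob. Write
\[
U_z^{\ot m}\Theta_\cS=D_z^{\ot\cS^c}\,\Theta_{\cS,z}.
\]
The marginal of $\Theta_{\cS,z}$ on $R^nK_B$ is at most
$\kappa^{|\cS|}$ times $\psi_R^{\ot n}\ot\Theta_{K_B}$. Every positive
operator satisfies $\omega_{ZQ}\le|Q|\,\omega_Z\ot I_Q$, and
$\omega_{ZC}\le\omega_Z\ot I_C$ when $C$ is classical. Apply these
bounds to $Q$, to $C$, and to the systems $Y_j\bar Y_j$ with
$j\in\cS$. For some state $\omega$ on $G\bar Y^m$ this gives
\begin{equation}
(\Theta_{\cS,z})_{R^nG\bar Y^m}\le
2^{o(n)}|C||Q|^2\ \psi_R^{\ot n}\ot\omega .\label{eq:dom}
\end{equation}
The unitary $D_z^{\ot\cS^c}$ does not affect the marginal on $R^nG$.
Moreover, for any operator $\omega'$ on $B$,
\begin{equation}
T_z(\psi_R\ot\omega')T_z^\dagger=
\tau^z\bigl(I_R\ot\psi_B^{-z}\omega'\psi_B^{-\bar z}\bigr)\tau^{\bar z}.
\label{eq:TPetz}
\end{equation}
Since $\Tr_R\tau\le(1+\kappa\gamma)\psi_B$, this completely positive
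map of $\omega'$ increases the trace by a factor at most
$1+\kappa\gamma$. Summing over $\cS$,
\begin{equation}
\|\Xi(\half+it)\|^2\le|C||Q|^2\,e^{\kappa\gamma n+o(n)}.
\label{eq:right}
\end{equation}

\emph{Derivative.} We have $f'(0)=0$, and the average one-letter states
tend to $\psi$ and $\xi$. So
\begin{align*}
\re\langle\Xi(0)|\Xi'(0)\rangle
&=n\Tr\psi(\ln\tau-\ln\psi_R-\ln\psi_B)\\
&\quad+m\bigl(\Tr\sigma\ln\sigma-\Tr\varphi\ln\varphi+\Tr\xi\ln\xi\bigr)
+o(n)\\
&=(\ln2)\bigl(nI(R;B)_\psi-mC_E(\cM)\bigr)+o(n)
=\ln(|C||Q|^2)+o(n).
\end{align*}
The last step is efficiency. Now put
\begin{equation}
\Psi(z)=e^{\kappa_1\sqrt\gamma\,n(z^2-2z)}\,(|C||Q|^2)^{-z}\,\Xi(z).
\label{eq:family}
\end{equation}
By \eqref{eq:left} and \eqref{eq:right}, there is a constant $\kappa_1$
such that $\Psi(z)$ meets the hypotheses of Lemma~\ref{lem:strip} for
all large $n$, with
\begin{equation}
\Delta=2\kappa_1\sqrt\gamma\,n+o(n).\label{eq:Delta}
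\end{equation}

\subsection{Decoupling}\label{sec:decouple}
Suppose that $\chi$ is detuned from $\chi'$, where
$\{\chi,\chi'\}=\{\varphi,\psi\}$. We single out $k$ \emph{sites}
$\Sigma_j=\hat\Sigma_j\check\Sigma_j$ and a \emph{spectator} $Z$ in
the final state:
\[
\begin{array}{l|cccccc}
&\chi&k&\Sigma&\hat\Sigma&\check\Sigma&Z\\\hline
\text{Case I}&\varphi&m&E&\hat E&\check E&R^nE_A\\
\text{Case II}&\psi&n&RB&R\hat B&\check B&E_B\bar Y^m
\end{array}
\]
In both cases the average state of a site tends to $\chi$.

\begin{lemma}\label{lem:decouple}
$H(\hat\Sigma^k|\check\Sigma^kZ)_\Psi\ge kh_\chi-o(n)$.
\end{lemma}
\begin{proof}
For a set $\cA$ of sites, let $Z_\cA$ consist of $Z$ and all sites
outside $\cA$. For an operator $O$ on one site, define the seminorm
\begin{equation}
[O]=\limsup_{n\to\infty}\ \frac1k\max_\cA\sum_{j\in\cA}
\bigl\|\Tr_{\Sigma_j}(O\,\Psi_{\Sigma_jZ_\cA})\bigr\|_1\ \le\ \|O\|.
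\label{eq:semi}
\end{equation}
Compressing $O$ to $FF'=\supp\chi$ does not change $[O]$, because the
average weight of a site outside this subspace tends to zero. Let
$\cP_t:F\to FF'$ be the rotated Petz channel,
\[
\cP_t(\omega)=\chi^{1/2+it}\bigl(\chi_F^{-1/2-it}\,\omega\,
\chi_F^{-1/2+it}\ot I\bigr)\chi^{1/2-it}.
\]

\emph{Step 1: one recurrence time.} Let $t_0\ne0$ and
$\eps=\eps_{\chi'}(t_0)$. Let $O$ be a Hermitian contraction on $FF'$
with $\cP_{t_0}^\dagger(O)=0$. We claim that
\begin{equation}
\lambda[O]\le\kappa_0\,\eps+2\lambda^2\qquad(0<\lambda\le\half),
\label{eq:key}
\end{equation}
where $\kappa_0$ depends only on $\mu$ and the one-letter dimensions.

Given $\cA$, let $W_j$ be the sign of the $j$th operator in
\eqref{eq:semi}, and put $W=\sum_{j\in\cA}O_j\ot W_j$. The sum in
\eqref{eq:semi} is then $\bra{\Psi(0)}W\ket{\Psi(0)}+o(n)$. Let $\cI$
consist of the points $z=-it$ in Case I, and $z=\half+it$ in Case II,
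with $|t-t_0|\le\gamma^{1/4}$. Write $\delta_\gamma$ for quantities
that are independent of $n$ and tend to zero with $\gamma$. Since
$\beta\ge\gamma^{1/4}/\kappa$, \eqref{eq:Delta} gives
$\Delta/\beta\le\delta_\gamma n+o(n)$. Also
$\|\cP_t^\dagger(O)\|\le\delta_\gamma$ along $\cI$.

We need one more observation. A $d\times d$ matrix within $\eps'$ of a
product unitary is a linear combination of product unitaries whose
coefficients have total modulus at most $1+d\eps'$. To see this, expand
the difference in a product Weyl basis and use Cauchy--Schwarz.

In Case I, $\tau^{-it}$ moves by at most
$\gamma^{1/4}\|\ln\tau\|=\delta_\gamma$ along $\cI$, so $T_z$ is within
$\eps+\delta_\gamma$ of a product unitary. Hence $\Psi(z)$ is a
combination, with total modulus at most
$e^{|R||B|(\eps+\delta_\gamma)n+o(n)}$, of vectors
\[
(u^{R^n}\ot v^{B^n})\,V\,U_z^{\ot m}\,\Theta_\cS .
\]
As $\varphi$ is full, $U_z$ is an isometry, and on $\supp\xi$ the
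channel that it induces into $E$ is $\cP_t$. The operators $v$ and $V$
do not affect the marginal on $E^mR^nE_A$. That marginal thus has the
form required by Lemma~\ref{lem:moment}, with $\eta_j=\delta_\gamma$
for $j\notin\cS$ and $\eta_j=1$ for the $o(n)$ sites in $\cS$. Applying
$e^{\lambda W}$ to any of these vectors therefore gives norm at most
$e^{2\lambda^2k+\delta_\gamma n+o(n)}$.

In Case II, $D_z$ is within $\eps+\delta_\gamma$ of a product unitary
along $\cI$. Expand $D_z^{\ot\cS^c}$ into unitaries that are products
across $\bar X^m:\bar Y^m$, with total modulus at most
$e^{|X||Y|(\eps+\delta_\gamma)m}$. Each such unitary preserves the form
of \eqref{eq:dom}. As $\psi$ is full, $\tau=\psi$ and the map
\eqref{eq:TPetz} is $\cP_t$. The scalar in \eqref{eq:family} has
squared modulus at most $1/(|C||Q|^2)$. So each term of $\Psi(z)$ has a
marginal on $R^nB^nE_B\bar Y^m$ that is at most
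$2^{o(n)}(\cP_t^{\ot n}\ot\id)(\omega)$ for some state $\omega$.
Lemma~\ref{lem:moment} gives the same bound on each term as in Case I.

In both cases, uniformly in $\cA$,
\[
\max_{z\in\cI}\ln\|e^{\lambda W}\Psi(z)\|\le
(\kappa_0\eps+2\lambda^2)k+\delta_\gamma n+o(n).
\]
Apply Lemma~\ref{lem:strip} to $\lambda W$, let $n\to\infty$, and then
let $\gamma\to0$. This proves \eqref{eq:key}.

\emph{Step 2: all recurrence times.} Let $O$ be a Hermitian contraction
with $\Tr_{F'}(\sqrt\chi\,O\sqrt\chi)=0$. Then $\cP_t^\dagger$
annihilates $\chi^{it}O\chi^{-it}$. Let $\theta=\lim\chi^{it_l}$ be as
in Definition~\ref{def:res}; by continuity we may take $t_l\neq0$.
Using \eqref{eq:key} with $l\to\infty$ and then $\lambda\to0$, we get
$[\theta O\theta^\dagger]=0$. These operators span the annihilator,
under the trace pairing, of
$\sqrt\chi\,\theta(\cB(F)\ot I)\theta^\dagger\sqrt\chi$. Take the span
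over all $\theta$ and use \eqref{eq:detuned}. It follows that $[O]=0$
for every $O$ that annihilates
\[
\sqrt\chi\,(\fR\ot I)\sqrt\chi=\bigoplus_a\chi_a\ot\cB(N_a).
\]
Let $\cT$ be the channel on a site that measures $a$ and resets $F'L_a$
to $\chi_a$, and that outputs $\chi$ if it finds the site outside
$FF'$. It fixes the space just displayed, so $[O-\cT^\dagger(O)]=0$ for
every $O$. Summing over a basis of operators,
\begin{equation}
\max_\cA\sum_{j\in\cA}\bigl\|\Psi_{\Sigma_jZ_\cA}
-(\cT\ot\id)(\Psi_{\Sigma_jZ_\cA})\bigr\|_1=o(n).\label{eq:local}
\end{equation}

\emph{Step 3: the chain rule.} Fix $\delta>0$ and let $\cA_0$ be a
uniformly random set of $\lceil\delta k\rceil$ sites. Deleting these
sites changes the conditional entropy by $O(\delta k)$. The chain rule
and strong subadditivity then give
\[
H(\hat\Sigma^k|\check\Sigma^kZ)\ge\sum_{j\notin\cA_0}
H(\hat\Sigma_j|\check\Sigma_jZ_{\cA_0\cup\{j\}})-O(\delta k).
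\]
Choose $j\notin\cA_0$ uniformly. Conditioned on $\cA=\cA_0\cup\{j\}$,
the site $j$ is uniform in $\cA$. By \eqref{eq:local} and the
Alicki--Fannes bound, applying $\cT$ to site $j$ changes the expected
value of the $j$th term by $o(1)$. After $\cT$, that term equals
$\sum_a\Pr_j(a)H(\chi_a)$, where $\Pr_j$ is the distribution of the
label at site $j$. Its average over $j$ tends to $h_\chi$. Let
$n\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Converses}
\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We first show that
\begin{equation}
H(\hat E^m|\check E^mR^nE_A)\ge mh_\varphi-o(n).\label{eq:star}
\end{equation}
In Case I this is Lemma~\ref{lem:decouple}.

In Case II, compare Lemma~\ref{lem:decouple} with the one-letter bound
$H(R^n\hat B^n|\check B^nE_B)\le nh_\psi+o(n)$. Since $\Psi$ is pure,
\begin{equation}
I(R^n\hat B^n;\bar Y^m|\bar X^mE_A)=
I(R^n\hat B^n;\bar Y^m|\check B^nE_B)=o(n).\label{eq:dual}
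\end{equation}
By \eqref{eq:tight} and \eqref{eq:zeta}, Lemma~\ref{lem:rigid} applies
to $\zeta_{YE}$ and gives $H(\hat E^m|\check E^mE_A)\ge
mh_\varphi-o(n)$. Subtracting the one-letter bound on
$H(\hat X^m|\check X^mE_A)$ leaves
$H(\bar Y^m|\bar X^mE_A)\ge mH(\bar Y|\bar X)_\varphi-o(n)$. With
\eqref{eq:dual}, this implies
\[
H(\bar Y^m|\bar X^mR^nE_A)\ge mH(\bar Y|\bar X)_\varphi-o(n).
\]
Now Lemma~\ref{lem:rigid} applies to $\varphi$, with $Z=R^nE_A$, and
gives
\[
H(\hat X^m|\check X^mR^nE_A)\ge mH(\hat X|\check X)_\varphi-o(n).
\]
The sum of the last two inequalities is \eqref{eq:star}.

Purity, strong subadditivity and the one-letter bound now yield
\begin{align*}
-mh_\varphi-o(n)&\le-H(\hat E^m|\check E^mE_A)=H(\hat E^m|GR^n)\\
&\le H(\hat E^m|G)=-H(\hat E^m|\check E^mR^nE_A)\le-mh_\varphi+o(n).
\end{align*}
This proves both \eqref{eq:sepA} and \eqref{eq:sepB}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}, ``only if'']
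If $\mu>0$, pass to a subsequence on which the average input converges
and apply Theorem~\ref{thm:sep}. If $\mu=0$, then $m=o(n)$, and
\eqref{eq:sepA} and \eqref{eq:sepB} hold trivially for any
capacity-achieving $\xi$.

By \eqref{eq:tight} and \eqref{eq:sepB},
$H(R^n|B^nE_B\hat E^m)=nH(R|B)_\psi+o(n)$. Lemma~\ref{lem:rigid} for
$\psi$ gives
\[
H(\hat B^n|\check B^nE_B\hat E^m)\ge n(q_\psi+e_\psi)-o(n).
\]
Let $J^n$ be the block labels of $B^n$, and $\bar J^m$ those of
$\bar X^m$. The system $\check B^nE_B\hat E^m$ holds copies of
$J^n,S,C,\bar J^m$, and other copies lie outside it. Its entropy is
therefore at least their joint Shannon entropy. Adding the two bounds
gives a lower bound on $H(G\hat E^m)$, which by \eqref{eq:sepA} reads
\begin{equation}
H(G)-mh_\varphi\ge n(q_\psi+e_\psi)+H(J^nSC\bar J^m)-o(n).
\label{eq:master}
\end{equation}

By \eqref{eq:ident}, the state $\zeta$ has
$H(Y|\bar J)-h_\varphi=q_\varphi-e_\varphi$ and
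$H(Y)-h_\varphi=c_\varphi+q_\varphi-e_\varphi$. Bounding $Y^m$ by the
one-letter bound and Bob's other registers by their dimensions, we get
three estimates, each up to $o(n)$:
\begin{align*}
H(G)-mh_\varphi&\le H(SC\bar J^m)+n(q'+e'),\\
H(G)-mh_\varphi&\le H(S)+n(c'+q'+e'),\\
H(G)-mh_\varphi&\le n(r+c'+q'+e').
\end{align*}
The first, with \eqref{eq:master}, gives \eqref{eq:R1}. As $S$ is
independent of $R^n$,
\[
H(J^n|S)\ge I(R^n;J^n|S)\ge I(R^n;J^n)=nc_\psi+o(n),
\]
so the second gives \eqref{eq:R2}. Finally
$H(J^n)=n(c_\psi+r_\psi)+o(n)$, so the third gives \eqref{eq:R3}.
\end{proof}

\section{Conclusion}
Free entanglement makes all channels of equal capacity interchangeable.
We have found the price of that interchange for non-resonant channels
on tensor power sources. At the optimal rate, the noise of the
available channel must be removed and that of the target created anew,
and no joint protocol uses fewer ebits or rbits than separation does.

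Several cases remain open. We do not determine the cost for resonant
pairs, and our hypothesis excludes pairs in which neither Choi state is
full, such as two amplitude damping channels. Away from the efficient
rate the tradeoff includes the regularized entanglement of
purification, and we have no formula for it. For simulation on
arbitrary inputs at the ratio of capacities, our lower bounds apply to
any capacity-achieving source that is non-resonant with $\cM$. Matching
protocols would also have to account for entanglement spread
\cite{BDHSW}.

\appendix
\begin{proof}[Proof of Proposition~\ref{prop:generic}(a)]
Let $\chi$ be a full member of the pair and $\chi'$ the other one. Fix
$s\in\mathbb R$. The sum $\Lambda_\chi+\Lambda_{\chi'}$ is direct, so
it has a character equal to $x\mapsto e^{isx}$ on $\Lambda_\chi$ and to
1 on $\Lambda_{\chi'}$. By Kronecker's theorem this character is a
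pointwise limit of characters $x\mapsto e^{it_lx}$. Along this sequence
each $(\chi'_a)^{it_l}$ approaches a phase times its support projector,
so $\eps_{\chi'}(t_l)\to0$. A subsequence of $\chi^{it_l}$ converges to
$\chi^{is}(u\ot I)$ for some unitary $u$ on $F$. The left side of
\eqref{eq:detuned} is therefore contained in
\[
\mathfrak C\ot I:=\bigcap_{s}\chi^{is}(\cB(F)\ot I)\chi^{-is}.
\]
This is a unital $*$-algebra that is preserved by the derivation
$[\ln\chi,\,\cdot\,]$. Derivations of finite-dimensional $C^*$-algebras
are inner, so $\ln\chi$ is the sum of a Hermitian element of
$\mathfrak C\ot I$ and one of its commutant. Exponentiating gives a
block form with algebra $\mathfrak C$. Hence $\mathfrak C\subset\fR$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}(b)]
Take $\xi$ in the relative interior of the convex set of
capacity-achieving inputs. Any other such input $\xi'$ occurs with
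positive weight in a decomposition of $\xi$ into two capacity-achieving
inputs. Let $Z$ record which of the two is used. Both terms in
\eqref{eq:CE} are concave, so $I(Y;Z|E)=0$. Thus $Z$ can be generated
by an instrument on $E$ whose sum preserves $\zeta_{YE}$. By the KI
theorem and \eqref{eq:zeta}, its Kraus operators lie in
$\bigoplus_aI\ot\cB(N_a)$. It follows that
\begin{equation}
\xi'=\bigoplus_ap'_a\,\xi_a\ot\nu'_a,\qquad
\varphi'=\bigoplus_ap'_a\,\varphi_a\ot\nu'_a .\label{eq:optimizers}
\end{equation}
So one countable group $\Lambda=\Lambda_\varphi$ serves in part (a) for
all capacity-achieving inputs.

The map $\cN\mapsto\psi$ is affine and onto the states with marginal
$\psi_R$, and almost all of these are full. Let $\lambda_i$ be the
eigenvalues of $\psi$. By part (a), it suffices to show that for fixed
integers $k_i$ and fixed $x\in\Lambda\setminus\{0\}$, almost no $\psi$
has $\prod_i\lambda_i^{k_i}=e^x$ in any ordering. Clearing denominators
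and multiplying over orderings turns this condition into the vanishing
of a polynomial in $\psi$. Restrict to diagonal states, with
eigenvalues $p(i)N(y|i)$, where $p$ is the spectrum of $\psi_R$ and $N$
is a stochastic matrix. As $|B|\ge2$, a monomial in these eigenvalues
is constant in $N$ only if all its exponents vanish, and then it equals
$1\ne e^x$. So the polynomial is not identically zero, and its zero set
is null.

A nontrivial block form gives a nonscalar operator on $B$ that commutes
with $\psi$. The existence of such an operator is an algebraic
condition on $\psi$. If $|R|\ge2$, the condition fails for
$\psi_R\ot I/|B|+\delta(O_1\ot O_1'+O_2\ot O_2')$, where $\delta>0$ is
small, $O_1,O_2$ are linearly independent Hermitian operators, and
$O_1',O_2'$ are traceless Hermitian generators of $\cB(B)$. So it fails
almost everywhere.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
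(a) For irreducible $\psi$ we have $c_\psi=r_\psi=0$, so only
\eqref{eq:R1} matters. Substitute
$q_\psi=\mu(q_\varphi+\half c_\varphi)$ and $\mu=I(R;B)/C_E(\cM)$.

(b,c) The Choi states on $I/2$ are full. For a depolarizing channel
only scalars on one side commute with the Choi state, so it is
irreducible. For a binary symmetric channel $\fR$ contains the diagonal
algebra and is proper, since the state is not a product; so it is the
diagonal algebra. Both channels are Pauli covariant, so $I/2$ lies in
the relative interior of the set of optimal inputs. By
\eqref{eq:optimizers}, and the uniqueness of the optimal distribution
for a binary symmetric channel, it is the only optimal input.

Each Choi state has two distinct eigenvalues, with ratio $\ell>1$. Let
$\chi'$ be the state with the larger ratio, $\ell'$, and let $\chi$ be
the other. The identity is always one of the unitaries $\theta$ in
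\eqref{eq:detuned}, and one more will suffice.

For depolarizing channels take $t=2\pi/\ln\ell'$. Then $(\chi')^{it}$
is a scalar, while $\theta=\chi^{it}$ has spectrum proportional to
$(1,1,1,\ell^{it})$ with $\ell^{it}\ne1$. No product unitary has such a
spectrum, so
$(\cB(F)\ot I)\cap\theta(\cB(F)\ot I)\theta^\dagger$ is a proper
subalgebra of $\cB(F)\ot I$. It is invariant under conjugation by every
$u\ot\bar u$, so it consists of scalars. Theorem~\ref{thm:region}
applies, with $e_\varphi=s(p)/2$, $e_\psi=s(p')/2$ and
$\mu=(2-s(p'))/(2-s(p))$.

For binary symmetric channels, $\chi^{it}$ is proportional to
$\operatorname{diag}(\ell^{it},1,1,\ell^{it})$, which is a product
exactly when $\ell^{2it}=1$. At $t=\pi/\ln\ell'$ this holds for $\chi'$
and fails for $\chi$. The intersection is then a proper $*$-subalgebra
that contains the diagonal one, so it equals $\fR\ot I$. Here $q$ and
$e$ vanish for both states and $r_\psi=h_2(p')$, so only \eqref{eq:R3}
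remains.

(d) The average joint law of a source bit and its reproduction has
error rate tending to $D$ and mutual information at most
$1-h_2(D)+o(1)$. It therefore tends to the unique optimal test channel,
which is binary symmetric with crossover probability $D$. The code is
thus an efficient letterwise simulation, and $D\ne p$ because
$\mu\ne1$. The label in $\hat E$ is the channel input, so
\eqref{eq:tight} and \eqref{eq:sepB} give the stated bound. The last
assertion is the rate-distortion converse.
\end{proof}

\end{document}
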